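# STRONG WHITE NOISE APPROXIMATION FOR LOCAL DENSITY EXPERIMENTS WITH BOUNDED PARAMETER SETS

Claude

*Autonomous unpublished manuscript*

Low's renormalized density experiments converge weakly to a white noise model. We show that on a parameter set bounded in $L_2$ they converge in Le Cam's distance if and only if the set can be uniformly approximated by sub-Gaussian subspaces. Here the window of localization shrinks to a point and perturbed densities are truncated at zero. For cosine perturbations the condition says that the frequencies form a Sidon set. For uniformly $L_2$-bounded sets which contain the origin and vary with $n$, we give a necessary condition and a sufficient condition. They involve sub-Gaussian constants $2\sqrt n$ and $o(\sqrt{n/\log n})$, and neither order can be improved.

*AMS subject classifications.* Primary 62B15; secondary 62G07, 60F05.

*Key words and phrases.* White noise approximation, density estimation, Le Cam distance, sub-Gaussian subspace, Sidon set.

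## 1. Introduction.

This paper asks on which parameter sets a local density experiment can be replaced by white noise. Low (1992, Theorem 2) perturbed a fixed density by a rescaled function $h$ and proved that the resulting experiments converge weakly to

$$dX_t=h(t)\,dt+dW_t,\qquad -\infty<t<\infty. \tag{1}$$

Weak convergence concerns finitely many $h$ at a time. It gives lower bounds for minimax risks, but does not carry procedures back from (1) uniformly in $h$. For that one needs strong convergence, that is, convergence in Le Cam's distance. Low obtained it for compact sets of $h$ by appealing to Lindae's theorem. We determine all the $L_2$-bounded sets on which it holds.

The principal strong approximations rest on dimension or smoothness. Le Cam (1985) treated families of finite metric dimension. Nussbaum (1996) proved global equivalence for densities bounded away from zero with Hölder index above $1/2$, and Brown and Zhang (1998) showed that it fails at $1/2$. Brown, Carter, Low and Zhang (2004) gave explicit maps and covered Besov classes. Ray and Schmidt-Hieber (2018) found the order of the distance for indices in $(1/2,1]$. These theorems reach noncontiguous alternatives, which ours do not. They do not, however, identify the local parameter sets that admit an approximation. The answer requires neither smoothness nor finite entropy, and it cannot be read off from the limit experiment.

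In Section 2 we compare the distance from a general local experiment to its Gaussian counterpart with the distance from the parameter set to a sub-Gaussian subspace. Section 3 contains the main result, Theorem 2, which is the characterization for Low's sequence. The proofs are in Section 4.

As in Nussbaum (1996), sufficiency comes from a coupling. The Wasserstein bounds for bounded summands of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) give an error per coordinate that grows with the dimension. So do the fourth moment bounds of Bonis (2020) and Fang, Su, Wang and Wang (2026). Courtade, Fathi and Pananjady (2019) avoid this growth but need a Poincaré inequality. Our coupling starts from van Handel's (2025) form of the comparison theorem of Talagrand (1987) and from a construction of Hua, Song and Tudose (2026). A related method, Gaussian resampling followed by a correction of the accumulated covariance, appears in the preprint arXiv:2612.43060. We claim no priority for the coupling when the sub-Gaussian constant is bounded. What Section 2 needs is its sharp dependence on that constant.

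## 2. Local experiments and sub-Gaussian widths.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal F=\{Q_\theta\}$, let
$$\delta(\mathcal E,\mathcal F)=\inf_M\sup_\theta\|MP_\theta-Q_\theta\|,$$
where $M$ runs over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies. Throughout, $C$ is an absolute constant and $C_r$ depends only on $r$.

Let $P$ be a probability on a Polish space, and let $L_2^0(P)$ consist of the mean zero functions in $L_2(P)$. For $g\in L_2^0(P)$, let $Q_{n,g}$ be the law of $n$ independent observations with $P$-density

$$c^{-1}\left(1+g/\sqrt n\right)_+, \tag{2}$$

where $c\ge1$ is the normalizing constant. For $\mathbf K\subset L_2^0(P)$ put $\mathcal E_n(\mathbf K)=\{Q_{n,g}:g\in\mathbf K\}$. Let $\mathcal G(\mathbf K)$ be the Gaussian shift with likelihood ratios $\exp(W(g)-\|g\|^2/2)$, $g\in\mathbf K$. Here $W$ is isonormal, that is, a linear centered Gaussian process with $EW(g)^2=\|g\|^2$.

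For $\kappa\ge1$, call a linear subspace $V\subset L_2^0(P)$ *$\kappa$-sub-Gaussian* if

$$\int e^v\,dP\le \exp(\kappa^2\|v\|^2/2)\qquad\text{for all }v\in V. \tag{3}$$

Its dimension may be infinite. By Fatou's lemma we may take $V$ closed, and we write $\Pi_V$ for the projection onto it. Define the width

$$w(\mathbf K,\kappa)=\inf_V\ \sup_{g\in\mathbf K}\operatorname{dist}(g,V), \tag{4}$$

where $V$ runs over the $\kappa$-sub-Gaussian subspaces. Finally, put
$$\lambda=\kappa^2\log(e\kappa^2),\qquad \ell_n(g)^2=\int\min(g^2,\,g^4/n)\,dP.$$

**THEOREM 1.** (i) *If $\|g\|\le r$ for all $g\in\mathbf K$, then for every $n\ge1$ and $\kappa\ge1$,*

$$\Delta(\mathcal E_n(\mathbf K),\mathcal G(\mathbf K))\le C_r\left\{w(\mathbf K,\kappa)+\sqrt{\lambda/n}\,\log(e+n/\lambda)\right\}. \tag{5}$$

(ii) *Let $0\in\mathbf K_n\subset L_2^0(P_n)$, with $\|g\|\le r$ for all $g\in\mathbf K_n$ and all $n$. If $\delta(\mathcal E_n(\mathbf K_n),\mathcal G(\mathbf K_n))\to0$, then $w(\mathbf K_n,2\sqrt n)\to0$. The same conclusion holds if $\delta(\mathcal G(\mathbf K_n),\mathcal E_n(\mathbf K_n))\to0$ and $\sup_{g\in\mathbf K_n}\ell_n(g)\to0$. Both statements also hold along subsequences.*

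**COROLLARY 1.** *For $\mathbf K_n$ as in* (ii), *each of the following implies the next:*

1. *$w(\mathbf K_n,\kappa_n)\to0$ for some $\kappa_n=o(\sqrt{n/\log n})$;*
2. *$\Delta(\mathcal E_n(\mathbf K_n),\mathcal G(\mathbf K_n))\to0$;*
3. *$w(\mathbf K_n,2\sqrt n)\to0$.*

*If $P_n=P$ and $\mathbf K_n=\mathbf K$ are fixed, all three are equivalent to $\lim_{\kappa\to\infty}w(\mathbf K,\kappa)=0$.*

This is immediate, since $w$ is nonincreasing in $\kappa$ and $\kappa_n=o(\sqrt{n/\log n})$ gives $\lambda=o(n)$. The bound (5) depends on the following coupling.

**PROPOSITION 1.** *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with mean zero, identity covariance and $Ee^{\langle t,X_1\rangle}\le e^{\kappa^2|t|^2/2}$ for all $t$. They can be coupled with a standard normal vector $Z$ so that, for every unit vector $t$,*

$$\left(E\langle t,X_1+\dots+X_n-\sqrt n\,Z\rangle^2\right)^{1/2}\le C\sqrt\lambda\,\log(e+n/\lambda). \tag{6}$$

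**REMARK.** On a ball in a fixed sub-Gaussian subspace, (5) gives $\Delta=O(n^{-1/2}\log n)$ whatever the dimension. We do not claim that the logarithm in this rate is needed.

**APPLICATIONS.** Two examples show that both orders in Corollary 1 are optimal.

**EXAMPLE 1.** Let $n\ge2$. Let $g$ take each of the values $\pm\sqrt n$ with probability $1/(2n)$ and vanish otherwise, and put $\mathbf K_n=\{0,g\}$. With $u=|t|\sqrt n$,
$$Ee^{tg}=1+(\cosh u-1)/n\le\exp(2u^2/\log n).$$
For $u\le\frac12\log n$ this follows from $\cosh u-1\le u^2e^u/2$, and for larger $u$ from the bound $Ee^{tg}\le e^u$. Thus $w(\mathbf K_n,2\sqrt{n/\log n})=0$.

However, the likelihood ratio vanishes with probability at least $1-e^{-1/2}$. It has no lognormal limit, so $\Delta\not\to0$. Hence $o$ cannot be replaced by $O$ in condition 1.

**EXAMPLE 2.** Given $1\le\kappa_n=o(\sqrt n)$, put $q=1/(\kappa_n\sqrt n)$. Let one observation consist of a Bernoulli($q$) variable $B$ and independent standard normals $Z_1,Z_2,\dots$. Put $g_j=BZ_j/\sqrt q$ and $\mathbf K_n=\{0,g_1,g_2,\dots\}$.

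The normalized sample sums of the $g_j$ can be written as $\sqrt{N/(nq)}\,W(g_j)$, with $N$ binomial $(n,q)$ and independent of $W$. Also $\ell_n(g_j)^2\le3/(nq)$. Since $nq\to\infty$, Lemma 4 below gives $\Delta\to0$.

Now let $V$ be $\kappa_n$-sub-Gaussian and put $v=(\Pi_Vg_1,\dots,\Pi_Vg_d)$. Averaging $Ee^{\langle t,v\rangle}\le e^{\kappa_n^2|t|^2/2}$ over $t\sim N(0,I/(2\kappa_n^2))$ gives $E\exp(|v|^2/4\kappa_n^2)\le2^{d/2}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\sum_{j\le d}\|\Pi_Vg_j\|^2=\sum_{j\le d}Ev_jg_j\le\{dq\,E(|v|^2\mid B=1)\}^{1/2}\le2\kappa_n\{dq(d+\log(1/q))\}^{1/2}.$$
Letting $d\to\infty$ shows that $\inf_j\|\Pi_Vg_j\|^2\le2\kappa_n\sqrt q\to0$. Thus $w(\mathbf K_n,\kappa_n)\to1$, and no sequence $o(\sqrt n)$ can replace $2\sqrt n$ in condition 3.

## 3. The renormalized density experiments.

Let $\mathbf H$ be the set of bounded square integrable functions on $\mathbb R$, and let $G_h$ be the law of (1). For $\mathbf K\subset\mathbf H$ we again write $\mathcal G(\mathbf K)=\{G_h:h\in\mathbf K\}$. Fix a bounded probability density $f_0$ that is continuous and positive at $0$. Suppose that

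$$\alpha_n\to\infty,\qquad\beta_n\to\infty,\qquad \frac{\alpha_n^2\beta_n}{nf_0(0)}\to1. \tag{7}$$

Put $h_n=\alpha_n^{-1}\int h(\beta_nx)f_0(x)\,dx$. Let $P_h^n$ be the law of $n$ independent observations with density proportional to

$$\left(1+\frac{h(\beta_nx)}{\alpha_n}-h_n\right)_+f_0(x), \tag{8}$$

and let $\mathcal P_n(\mathbf K)=\{P_h^n:h\in\mathbf K\}$. When the bracket is nonnegative, (8) is exactly Low's density. This is so on all of $\mathbf K$ for large $n$ if $\mathbf K$ is uniformly bounded. Remark 1 treats his convention in the remaining case.

Call a linear subspace $V\subset L_2(\mathbb R)$ *sub-Gaussian* if its members vanish outside a common bounded interval and, for some $c<\infty$,

$$\|v\|_p\le c\sqrt p\,\|v\|_2\qquad\text{for all }v\in V,\ p\ge2. \tag{9}$$

Again $V$ may be taken closed. For centered variables on a probability space, (3) and (9) are equivalent, with $\kappa$ and $c$ comparable up to absolute factors [Vershynin (2018), Proposition 2.5.2].

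**THEOREM 2.** *Assume* (7), *and let $\mathbf K\subset\mathbf H$ be nonempty and bounded in $L_2(\mathbb R)$. The following are equivalent.*

(a) *$\Delta(\mathcal P_n(\mathbf K),\mathcal G(\mathbf K))\to0$.*

(b) *$\liminf_n\delta(\mathcal P_n(\mathbf K),\mathcal G(\mathbf K))=0$.*

(c) *For every $\varepsilon>0$ there is a sub-Gaussian subspace $V$ with $\sup_{h\in\mathbf K}\operatorname{dist}(h,V)\le\varepsilon$.*

*If the members of $\mathbf K$ are uniformly bounded and vanish outside a common bounded interval, these conditions are also equivalent to*

(d) *$\liminf_n\delta(\mathcal G(\mathbf K),\mathcal P_n(\mathbf K))=0$.*

A bounded set is precompact exactly when (c) holds with finite-dimensional $V$. The theorem says that finite dimension is to be replaced by (9), and that no further extension is possible. Le Cam's randomization criterion [Le Cam (1986), Torgersen (1991)] translates it into a statement about risks.

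**COROLLARY 2.** *In the setting of Theorem 2, suppose* (c) *holds. Then the difference between the minimax risks in $\mathcal P_n(\mathbf K)$ and $\mathcal G(\mathbf K)$ tends to zero, uniformly over decision problems with loss in $[0,1]$. If* (c) *fails, there is an $\varepsilon>0$ such that, for every large $n$, some such problem and some finitely supported prior have Bayes risk at least $\varepsilon$ larger in $\mathcal P_n(\mathbf K)$ than in $\mathcal G(\mathbf K)$.*

**REMARK 1.** Low uses $f_0$ in place of (8) whenever the bracket is negative somewhere. For $L_2$-bounded $\mathbf K$ containing $0$, that version converges strongly if and only if (c) holds and

$$\lim_{M\to\infty}\sup\{\|h\|_2:h\in\mathbf K,\ \inf h<-M\}=0, \tag{10}$$

where $\sup\emptyset=0$. Indeed, $h_n\to0$ uniformly on $\mathbf K$. So for large $n$ the replacement occurs when $\inf h<-2\alpha_n$, and only when $\inf h<-\alpha_n/2$. A replaced $h$ cannot be distinguished from $0$, which makes (10) necessary. Under (10), the two versions are uniformly close in total variation, by (18) below.

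**REMARK 2.** If $\mathbf K$ is star-shaped about $0$, then boundedness is itself necessary for (b). Along a ray, the densities (8) are proportional to $(1-s+su)_+f_0$, $0\le s<1$, where $\int uf_0=0$ and $\int|u|f_0=1$, unless they all equal $f_0$. These functions have integral at least $\max(1-s,s/2)\ge1/3$. Hence among any $j+1$ points of a ray, two satisfy $\|P_h^n-P_{h'}^n\|\le6n/j$.

If $\mathbf K$ is unbounded, the points can be chosen in $\mathbf K$ with all $\|G_h-G_{h'}\|$ arbitrarily near $1$. Therefore $\delta(\mathcal P_n(\mathbf K),\mathcal G(\mathbf K))\ge1/2$ for every $n$.

**APPLICATIONS.** Condition (c) can be decided for some familiar noncompact sets.

**EXAMPLE 3.** Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$, extended by zero. Let $\mathbf K$ consist of the finite sums $\sum a_jr_j$ with $\sum a_j^2\le1$. Khintchine's inequality gives (c). Thus strong convergence holds on a dense subset of an infinite-dimensional Hilbert ball.

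In contrast, (c) forces $\sup_{h\in\mathbf K}\int_{|x|>M}h^2\to0$ as $M\to\infty$. Strong convergence therefore fails on the set of translates of any nonzero $h$, however smooth.

**EXAMPLE 4.** For an infinite set $\Lambda$ of positive integers, let
$$\mathbf K_\Lambda=\{\sqrt2\cos(2\pi kx)1_{[0,1]}(x):k\in\Lambda\}.$$
These sets are isometric and have the same limit experiment. Nevertheless, *the convergence is strong if and only if $\Lambda$ is a Sidon set.*

Recall that $\Lambda$ is Sidon if, for some $c$, $\sum|a_k|\le c\|f\|_\infty$ for all polynomials $f=\sum_{k\in\Lambda}a_ke_k$, where $e_k(x)=e^{2\pi ikx}$. By Rudin (1960) and Pisier (1978), this holds if and only if these polynomials satisfy (9) on $[0,1]$. Taking real parts shows that a Sidon set satisfies (c).

Conversely, let $V$ satisfy (c) with $\varepsilon=1/2$. Put $T=1_{[0,1]}\Pi_V$, acting on complex $L_2[0,1]$. Then $\|Tf\|_p\le c'\sqrt p\|f\|_2$. The average $\bar T$ of the conjugates of $T$ by translations modulo $1$ obeys the same bound. It is a Fourier multiplier, and for $k\in\Lambda$ its symbol is
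$$\langle Te_k,e_k\rangle\ge\|\Pi_V(1_{[0,1]}\cos2\pi kx)\|_2^2\ge3/8.$$
Every polynomial $f$ with frequencies in $\Lambda$ therefore equals $\bar Tu$ for some $u$ with $\|u\|_2\le\frac83\|f\|_2$. Hence $\Lambda$ is Sidon.

For instance, $\Lambda=\{2^j\}$ gives strong convergence. A Sidon set has $O(\log N)$ elements below $N$. So for $\{2^i+2^j\}$, and for the squares, both deficiencies have positive lower limit.

## 4. Proofs.

In the proof of Proposition 1, $X$ has the law of $X_1$ and $\Sigma_m=X_1+\dots+X_m$. The letters $Z,Z',Z'',Z_i,Z_i'$ denote standard normal vectors, independent of everything introduced before them. Inequalities between symmetric matrices are in the positive semidefinite order. We quote four results.

(A) [van Handel (2025), Theorem 1.1.] There is an absolute constant $c_0\ge1$ with the following property. If $Y$ is centered and $\Pr(|\langle t,Y\rangle|>x)\le2e^{-x^2/2}$ for all unit $t$ and $x\ge0$, then $E\varphi(Y)\le E\varphi(c_0Z)$ for every convex $\varphi$.

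(B) [Hua, Song and Tudose (2026), Proposition 3.3.] Let $Y$ be centered and finitely valued, and let $R$ be a nondegenerate centered normal vector. Suppose $E\varphi(Y)\le E\varphi(R/2)$ for every convex $\varphi$. Then there is a coupling with $E(R\mid Y)=Y$ in which each conditional law of $R$ given $Y$ has a log-concave density with respect to the law of $R$.

(C) [Brascamp and Lieb (1976).] A probability density equal to $e^{-a|y|^2/2}$ times a log-concave function has covariance at most $I/a$.

(D) [Lindblad (1974).] The function $\mathcal H(F,F')=\operatorname{tr}(F\log F-F\log F'-F+F')$ is jointly convex on pairs of positive definite matrices.

Put $b=4c_0^2\kappa^2$ and $\mu=b\log(eb)$, so that $\lambda\le\mu\le C\lambda$.

**LEMMA 1.** *There is a pair $(R,D)$, where $R\sim N(0,bI)$ and $D$ is a random matrix with $0\le D\le bI$ and $ED=I$, such that*

$$R+D^{1/2}Z\ \overset{d}{=}\ X+\sqrt b\,Z. \tag{11}$$

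**PROOF.** First replace $X$ by its conditional expectation given a finite partition. By (A) and Jensen's inequality, (B) applies with $R\sim N(0,bI)$. Condition on $X=x$. Then $Y=(R-x)/\sqrt b$ is centered, and its density is $e^{-|y|^2/2}$ times a log-concave function.

We use stochastic localization [Eldan (2013); Eldan, Mikulincer and Zhai (2020)]. Observe $sY+\omega_s$ for $s\le t$, where $\omega$ is an independent Brownian motion. Let $M_t$ and $\Gamma_t$ be the conditional mean and covariance of $Y$. By the filtering equation, $M$ is a continuous martingale from $0$ to $M_\infty=Y$ with quadratic variation $\int_0^t\Gamma_s^2\,ds$. The conditional density is $e^{-(1+t)|y|^2/2}$ times a log-concave function, so (C) gives $\Gamma_t\le I/(1+t)$. Hence
$$D=b\left(I-\int_0^\infty\Gamma_s^2\,ds\right)$$
satisfies $0\le D\le bI$.

The process $\exp\{i\langle u,M_t\rangle+\frac12\int_0^t|\Gamma_su|^2ds\}$ is a bounded martingale. Taking its expectation at infinity shows that $Y+(D/b)^{1/2}Z$ is standard normal. This holds for every $x$, which proves (11) for the discretized $X$.

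Now refine the partitions so that they generate the Borel sets. The laws of $(R,D)$ are tight, and (11) passes to a subsequential limit. Comparing covariances in (11) gives $ED=I$. □

For an integer $k\ge1$ put $R^{(k)}=R+\sqrt{(k-1)b}\,Z'$. Then

$$R^{(k)}+D^{1/2}Z\ \overset{d}{=}\ X+\sqrt{kb}\,Z. \tag{12}$$

Fix a positive definite matrix $A$ with trace one. The next lemma shows that $R^{(k)}$ carries little information about $D$.

**LEMMA 2.** *Let $F=A^{1/2}(D+I)A^{1/2}$ and $\bar F=E(F\mid R^{(k)})$. Then, in the Hilbert–Schmidt norm,*

$$E\|\bar F^{1/2}-(2A)^{1/2}\|_{HS}^2\le\frac{2\log b}{k}. \tag{13}$$

**PROOF.** We have $A\le F\le(b+1)A$ and $EF=2A$. Write $f(R)=E(F\mid R)$, and let $\zeta_1,\dots,\zeta_k$ be independent standard normal vectors. The pair $(R,R^{(k)})$ has the law of $(\sqrt{b/k}\sum_j\zeta_j,\ \sqrt{kb}\,\zeta_1)$. Thus, with $\tilde F=f(\sqrt{b/k}\sum_j\zeta_j)$, each $E(\tilde F\mid\zeta_j)$ has the law of $\bar F$.

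Put $\tilde F_j=E(\tilde F\mid\zeta_1,\dots,\zeta_j)$. By the martingale property, $E\mathcal H(\tilde F_j,\tilde F_{j-1})$ is the $j$th increment of $E\operatorname{tr}\tilde F_j\log\tilde F_j$. Sum these increments and apply (D) conditionally on $\zeta_j$. This gives
$$E\mathcal H(\tilde F,2A)=\sum_{j=1}^kE\mathcal H(\tilde F_j,\tilde F_{j-1})\ge k\,E\mathcal H(\bar F,2A).$$
Since $\tilde F\le b(2A)$ and the logarithm is operator monotone, the left side is at most $E\operatorname{tr}\tilde F\cdot\log b=2\log b$.

Finally, $\|F^{1/2}-F'^{1/2}\|_{HS}^2\le\mathcal H(F,F')$ for positive definite $F,F'$. Expanding both sides in the two eigenbases reduces this to the scalar inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. □

Write $|x|_A=|A^{1/2}x|$. Let $\mathcal W_A$ be the quadratic Wasserstein distance for this norm between the laws of its arguments.

**LEMMA 3.** *If $m\ge1$ and $s\ge5m$, then $\mathcal W_A(\Sigma_m+\sqrt s\,Z,\ \sqrt{s+m}\,Z)\le4\sqrt\mu$.*

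**PROOF.** If $m<b+1$, couple $\Sigma_m$ with an independent $N(0,mI)$ vector. The cost is $\sqrt{2m}\le2\sqrt b$. Suppose then that $m\ge b+1$, and put $k=\lceil m/b\rceil$, so that $m\le kb\le2m$.

*Step 1: a martingale representation.* Start with $R_0\sim N(0,kbI)$. Let $R'\sim N(0,kbI)$ be independent of $X$. At step $i$, use fresh randomness to do the following.

- Draw $D_i$ from the law of $D$ given $R^{(k)}=R_{i-1}$.
- Draw $Z_i$ and $Z_i'$.
- Draw $(X_i,R_i)$ from the law of $(X,R')$ given $X+R'=R_{i-1}+D_i^{1/2}Z_i$.

Let $\mathcal F_i$ be the history through step $i$. Step $i$ uses the past only through $R_{i-1}$. By (12) and induction, $X_1,\dots,X_i,R_i,Z_1',\dots,Z_i'$ are therefore independent, the $X_j$ have the law of $X$, and $R_i\sim N(0,kbI)$.

With $\xi_i=D_i^{1/2}Z_i+Z_i'$, summation gives

$$\Sigma_m+R_m+\sum_{i=1}^mZ_i'+\sqrt{2m}\,Z''=R_0+\sum_{i=1}^m\xi_i+\sqrt{2m}\,Z''. \tag{14}$$

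The left side is $\Sigma_m$ plus an independent $N(0,(kb+3m)I)$ vector.

*Step 2: correcting the predictable covariance.* Put
$$F_i=A^{1/2}(D_i+I)A^{1/2},\qquad\bar F_i=E(F_i\mid\mathcal F_{i-1}),\qquad\eta_i=\bar F_i^{-1/2}A^{1/2}\xi_i.$$
Given $\mathcal F_{i-1}$ and $D_i$, the vector $\eta_i$ is centered normal with covariance $Q_i=\bar F_i^{-1/2}F_i\bar F_i^{-1/2}$. We have $E(Q_i\mid\mathcal F_{i-1})=I$. Also $Q_i\le(b+1)I$, because $F_i\le(b+1)A\le(b+1)\bar F_i$.

The vectors $A^{1/2}(\xi_i-\sqrt2\eta_i)=(\bar F_i^{1/2}-(2A)^{1/2})\eta_i$ are martingale differences, and $\bar F_i$ has the law of $\bar F$. So (13) gives

$$E\Big|\sum_{i=1}^m(\xi_i-\sqrt2\,\eta_i)\Big|_A^2\le\frac{2m\log b}k\le2b\log b. \tag{15}$$

*Step 3: making the total covariance deterministic.* Put $a_i=2m-i$ and $\Phi_0=I$. Define
$$B_i=\left(\frac{a_{i-1}I-Q_i}{a_i}\right)^{1/2},\qquad\Phi_i=\Phi_{i-1}B_i,\qquad Z^*=\sum_{i=1}^m\Phi_{i-1}\eta_i+\sqrt m\,\Phi_mZ''.$$
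The square roots exist since $Q_i\le mI$. We have
$$\Phi_{i-1}Q_i\Phi_{i-1}^\top+a_i\Phi_i\Phi_i^\top=a_{i-1}\Phi_{i-1}\Phi_{i-1}^\top.$$
Conditioning on $\mathcal F_{j-1}$ and $D_j$ therefore shows that
$$\exp\Big\{\mathrm i\Big\langle u,\sum_{l\le j}\Phi_{l-1}\eta_l\Big\rangle-\tfrac12a_j|\Phi_j^\top u|^2\Big\},\qquad 0\le j\le m,$$
is a martingale. Hence $Z^*\sim N(0,2mI)$, independently of $R_0$.

Next, $E(B_i^2\mid\mathcal F_{i-1})=I$ and $(B_i-I)^2\le(B_i^2-I)^2=(Q_i-I)^2/a_i^2$. Since $Q_i^2\le(b+1)Q_i$, it follows that
$$0\le2E(I-B_i\mid\mathcal F_{i-1})=E\big((B_i-I)^2\mid\mathcal F_{i-1}\big)\le(b/m^2)I.$$
For a unit vector $t$ put $t_i=\Phi_i^\top t=B_it_{i-1}$. Then $E|t_i|^2=1$, and
$$E|t_i-t|^2=\sum_{j\le i}2E\langle t,(I-B_j)t_{j-1}\rangle\le b/m.$$
By orthogonality of the increments,

$$E\Big\langle t,\sum_{i=1}^m\eta_i+\sqrt m\,Z''-Z^*\Big\rangle^2=\sum_{i=1}^mE|t_{i-1}-t|^2+mE|t_m-t|^2\le2b. \tag{16}$$

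As $\operatorname{tr}A=1$, the same bound holds for the mean square of the norm $|\cdot|_A$.

By (15) and (16), the right side of (14) is within $\sqrt{2b\log b}+2\sqrt b\le4\sqrt\mu$ of $R_0+\sqrt2Z^*$ in root mean square. The latter vector is $N(0,(kb+4m)I)$. Since $s\ge kb+3m$, adding a common independent normal vector finishes the proof. □

**PROOF OF PROPOSITION 1.** Let $m_0=\lceil\mu\rceil$. Divide the summands into five blocks of size $m_0$, five of size $2m_0$, five of size $4m_0$, and so on until they are exhausted. The last block may be incomplete. There are at most $C\log(e+n/\mu)$ blocks.

Add $\sqrt{5m_0}\,Z$ to $\Sigma_n$ and replace the blocks, in order, by normal vectors. At each stage the accumulated normal variance is at least five times the size of the next block. Adding a common independent vector does not increase $\mathcal W_A$, so by Lemma 3 each replacement costs at most $4\sqrt\mu$. Removing the initial normal vector from both sides costs at most $2\sqrt{5m_0}$. Thus
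$$\mathcal W_A(\Sigma_n,\sqrt n\,Z)\le\gamma:=C\sqrt\lambda\log(e+n/\lambda).$$

It remains to find one coupling that works in all directions. As the coupling varies, the matrices $S=E(\Sigma_n-\sqrt nZ)(\Sigma_n-\sqrt nZ)^\top$ form a convex set. It is compact because the marginals are fixed and have finite second moments. We have shown that $\min_S\operatorname{tr}AS\le\gamma^2$ for positive definite $A$ of trace one. By continuity this extends to positive semidefinite $A$. The minimax theorem gives one $S$ with $\max_A\operatorname{tr}AS\le\gamma^2$, which is (6). □

We turn to the experiments. Let $Y_1,\dots,Y_n$ be i.i.d. with law $P$, and write $Pf=\int f\,dP$. Put
$$S_n(g)=n^{-1/2}\sum_ig(Y_i),\qquad L_n(g)=\frac{dQ_{n,g}}{dQ_{n,0}},\qquad L(g)=e^{W(g)-\|g\|^2/2}.$$
With $\phi(x)=\min(x^2,x^4)$ we have $\ell_n(g)^2=nP\phi(g/\sqrt n)$. Since either $|x|\le2|x-y|$ or $|x|\le2|y|$,

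$$\phi(x)\le4(x-y)^2+16\phi(y). \tag{17}$$

Since $c\ge1$ in (2),

$$EL_n(g)^2\le(1+\|g\|^2/n)^n\le e^{\|g\|^2}=EL(g)^2. \tag{18}$$

We use two standard facts about dominated experiments on Polish spaces [Le Cam (1986), Torgersen (1991)]. First, a deficiency is the supremum of its values on finite parameter subsets. Second, if the two likelihood ratio processes $L_\theta,L_\theta'$ are realized on one probability space, then $\Delta\le\frac12\sup_\theta E|L_\theta-L_\theta'|$.

**LEMMA 4.** *Let $\|g\|\le r$ on $\mathbf K$. Suppose that for each finite subset of $\mathbf K$ the sample can be coupled with $W$ so that $E(S_n(g)-W(g))^2\le\varepsilon^2$ on that subset. Then*
$$\Delta(\mathcal E_n(\mathbf K),\mathcal G(\mathbf K))\le C_r\Big(\varepsilon+\sup_{g\in\mathbf K}\ell_n(g)\Big).$$
*Moreover, for any $g$ with $\|g\|\le r$, the remainder $\Xi=\log L_n(g)-S_n(g)+\|g\|^2/2$ satisfies $E\min(1,\Xi^2)\le C_r\ell_n(g)^2$.*

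**PROOF.** Put $\ell=\ell_n(g)\le r$, $x_i=g(Y_i)/\sqrt n$ and $y_i=x_i1\{|x_i|\le1/2\}$. Outside an event of probability at most $16\ell^2$, we have $x_i=y_i$ for all $i$. Taylor's formula then gives
$$|\Xi|\le\tfrac12\Big|\sum y_i^2-\|g\|^2\Big|+\sum|y_i|^3+n\log c.$$
Both sums have variance at most $\ell^2$. In addition,
$$\Big|E\sum y_i^2-\|g\|^2\Big|\le4\ell^2,\qquad E\sum|y_i|^3\le r\ell,\qquad n\log c\le nE(1+x_1)_-\le\ell^2.$$
This proves the bound for $\Xi$. Since both likelihood ratios have mean one,
$$\tfrac12E|L_n(g)-L(g)|=EL(g)\Big(1-\frac{L_n(g)}{L(g)}\Big)_+\le EL(g)\min\{1,\ |\Xi|+|S_n(g)-W(g)|\}.$$
Apply the Cauchy–Schwarz inequality and the two facts above. □

**LEMMA 5.** *Let $\{P_\theta\}$ and $\{Q_\theta\}$ have likelihood ratios $L_\theta$ and $L'_\theta$ with respect to their members $P_0$ and $Q_0$. If $\delta(\{P_\theta\},\{Q_\theta\})<\varepsilon\le1$, there is a coupling of $P_0$ and $Q_0$ such that, for all $\theta$ and $t>0$,*

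$$EL_\theta L'_\theta\ge EL_\theta'\min(L'_\theta,t)-2t(\varepsilon EL_\theta^2)^{1/2}. \tag{19}$$

*In particular, if $\log L'_\theta\sim N(-s^2/2,s^2)$ with $s\le r$, and $EL_\theta^2\le e^{r^2}$, then*

$$EL_\theta L'_\theta\ge e^{s^2}-C_r\varepsilon^{1/4}. \tag{20}$$

**PROOF.** Apply a kernel with error at most $\varepsilon$ to an observation from $P_0$, and call the output $U'$. Couple $U'$ with $U\sim Q_0$ so that $\Pr(U\ne U')\le\varepsilon$. For $\psi=\min(L'_\theta,t)$, the bound on the kernel gives
$$EL_\theta\psi(U')\ge\int\psi\,dQ_\theta-t\varepsilon.$$
Replacing $U'$ by $U$ changes the left side by at most $t(\varepsilon EL_\theta^2)^{1/2}$. This proves (19). For (20), use $x\min(x,t)\ge x^2-x^3/t$ with $t=\varepsilon^{-1/4}$. □

**LEMMA 6.** *Let $T$ be a bounded operator on a Hilbert space, let $\theta>0$, and let $V$ be the spectral subspace of $TT^*$ for $[\theta^2,\infty)$. Each $v\in V$ equals $Tu$ for some $u$ with $\|u\|\le\|v\|/\theta$. Also $\operatorname{dist}(Th,V)\le\theta\|h\|$ for all $h$.*

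**PROOF.** Take $u=T^*(TT^*|_V)^{-1}v$. For the second claim, note that $\|(I-\Pi_V)TT^*(I-\Pi_V)\|\le\theta^2$. □

**PROOF OF THEOREM 1.** (i) Let $V$ be $\kappa$-sub-Gaussian and put $w=\sup_{g\in\mathbf K}\operatorname{dist}(g,V)$. For a unit vector $v\in V$, (3) gives
$$Pv^4\le t^2+\{Pv^8\cdot P(|v|>t)\}^{1/2}\le t^2+C\kappa^4e^{-t^2/4\kappa^2}.$$
Taking $t^2=4\lambda$ yields $Pv^4\le C\lambda$. By (17), $\ell_n(g)^2\le4w^2+Cr^4\lambda/n$ on $\mathbf K$.

Given finitely many $g\in\mathbf K$, apply Proposition 1 to an orthonormal basis of the span of their projections $\Pi_Vg$. Draw the sample from its conditional law given the vector sum. The normal vector defines $W$ on the span, and we extend $W$ independently to the orthogonal complement. Then
$$\{E(S_n(g)-W(g))^2\}^{1/2}\le2w+Cr\sqrt{\lambda/n}\,\log(e+n/\lambda).$$
Lemma 4 and an infimum over $V$ give (5).

(ii) *Step 1: the likelihood ratios are close.* For each $n$, couple the sample and $W$ by Lemma 5, using the deficiency that tends to zero. Take any $g_n\in\mathbf K_n$ and pass to a subsequence on which $\|g_n\|\to s$. We claim that

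$$E(L_n(g_n)-L(g_n))^2\to0. \tag{21}$$

By (18), it suffices that $\liminf EL_n(g_n)L(g_n)\ge e^{s^2}$. Under the first hypothesis this follows from (20). Under the second, $\ell_n(g_n)\to0$. Lindeberg's theorem and Lemma 4 then show that $\log L_n(g_n)$ converges in law to $N(-s^2/2,s^2)$. Apply (19) and Fatou's lemma, and let $t\to\infty$.

*Step 2: $\ell_n(g_n)\to0$ under the first hypothesis too.* Put $x=g_n/\sqrt n$ and $u=(1+x)_+/c$. For $0<t\le2$, (21) gives $(P_nu^t)^n\to e^{t(t-1)s^2/2}$. Hence $n(P_nu^t-1)\to t(t-1)s^2/2$. Using $t=\frac12,1,\frac32,2$, we find
$$nP_n(\sqrt u-1)^4\to s^2-\tfrac32s^2+\tfrac12s^2=0.$$
Since $\phi(u-1)\le81(\sqrt u-1)^4$, it follows that $nP_n\phi(u-1)\to0$.

Next, $x-(u-1)=(c-1)u-(1+x)_-$, and the two terms have disjoint supports. Also $1+P_nx^2=c^2P_nu^2+P_n(1+x)_-^2$. Therefore
$$nP_n(x-u+1)^2\le n\{(c^2-1)P_nu^2+P_n(1+x)_-^2\}=\|g_n\|^2-n(P_nu^2-1)\to0.$$
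Now (17) gives $\ell_n(g_n)\to0$.

*Step 3: the linear statistics are close.* By (21) and Lemma 4, $S_n(g_n)-W(g_n)\to0$ in probability. The two variables have equal variances, so
$$E(S_n(g_n)-W(g_n))^2=2E\,W(g_n)\{W(g_n)-S_n(g_n)\}.$$
The integrand on the right tends to zero in probability and is bounded in $L_{4/3}$. Its mean therefore tends to zero. The coupling did not depend on the choice of $g_n$, so

$$\sup_{g\in\mathbf K_n}E(S_n(g)-W(g))^2\to0. \tag{22}$$

*Step 4: the subspace.* Permute the observations at random. This preserves their law and (22), and makes them exchangeable given $W$. Following the projection method of Hájek (1968), define an operator on $L_2^0(P_n)$ by
$$Tg(Y_1)=\sqrt n\,E(W(g)\mid Y_1).$$
Then $\langle Tg,v\rangle=EW(g)S_n(v)$, so $\|T\|\le1$. Jensen's inequality gives $P_ne^{Tg}\le e^{n\|g\|^2/2}$. The subspace $V$ of Lemma 6, with $\theta=1/2$, is thus $2\sqrt n$-sub-Gaussian.

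By the spectral theorem, $\|T^*g\|^2\le\|g\|^2-\frac34\operatorname{dist}(g,V)^2$. Consequently
$$E(S_n(g)-W(g))^2=2\|g\|^2-2\langle g,T^*g\rangle\ge\|g\|^2-\|T^*g\|^2\ge\tfrac34\operatorname{dist}(g,V)^2.$$
Together with (22), this proves (ii). □

**PROOF OF THEOREM 2.** Multiply the observations by $\beta_n$. Let $P_n$ have density $p_n(y)=f_0(y/\beta_n)/\beta_n$, and put
$$J_nh=\frac{\sqrt n}{\alpha_n}(h-P_nh),\qquad U_nh=\sqrt{p_n}\,J_nh,\qquad\rho_n=np_n/\alpha_n^2.$$
Then $P_h^n$ becomes $Q_{n,J_nh}$, and $\|J_nh\|_{L_2(P_n)}=\|U_nh\|_2$. The functions $\rho_n$ are uniformly bounded and tend to $1$ uniformly on bounded intervals. Moreover
$$U_nh=h\sqrt{\rho_n}-\langle h\sqrt{\rho_n},\sqrt{p_n}\rangle\sqrt{p_n},$$
and $P_n[-M,M]\to0$ for each $M$. Writing $h^M=h1_{[-M,M]}$, we obtain

$$B:=\sup_n\|U_n\|<\infty,\qquad\lim_{n\to\infty}\sup_{\|h\|_2\le1}\|U_nh^M-h^M\|_2=0\quad\text{for each }M. \tag{23}$$

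From (2), $\|Q_{n,g}-Q_{n,g'}\|\le\sqrt n\,P_n|g-g'|$. Since $p_n\in L_2(\mathbb R)$, the Cauchy–Schwarz inequality gives

$$\lim_{M\to\infty}\sup_{\|h\|_2\le1}P_n|J_n(h-h^M)|=0\quad\text{for each }n. \tag{24}$$

Call $\mathbf K$ *tight* if $\sup_{h\in\mathbf K}\|h-h^M\|_2\to0$. The Gaussian shifts with parameters $J_nh$ and $U_nh$ are equivalent, and $\|G_h-G_{h'}\|\le\|h-h'\|_2$. So for tight $\mathbf K$, (23) gives

$$\sup_{h\in\mathbf K}\|U_nh-h\|_2\to0,\qquad\Delta(\mathcal G(J_n\mathbf K),\mathcal G(\mathbf K))\to0, \tag{25}$$

where both experiments are indexed by $h$. Clearly (a) implies (b) and (d).

*Proof that* (c) *implies* (a). Condition (c) makes $\mathbf K$ tight. By (25), it suffices to compare $\mathcal E_n(J_n\mathbf K)$ with $\mathcal G(J_n\mathbf K)$.

Take $V$ as in (c), supported in $[-M,M]$, and write $v=\Pi_Vh$. Then $\|J_n(h-v)\|\le B\varepsilon$. By (9),
$$n^{-1}P_n(J_nv)^4\le16\alpha_n^{-2}\int v^4\rho_n\to0$$
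uniformly in $h\in\mathbf K$. Hence (17) gives $\limsup_n\sup_{h\in\mathbf K}\ell_n(J_nh)\le2B\varepsilon$.

Let $q=P_n[-2M,2M]$, and let $\tilde P_n$ be $P_n$ conditioned on this interval. Then $q\to0$ and $nq/\alpha_n^2\to4M$. The density of $\tilde P_n$ tends uniformly to $1/(4M)$ on the interval.

Put $\bar v=\tilde P_nv$ and $\tilde v=v-\bar v$. For large $n$ we have $\tilde P_n[-M,M]\le2/3$, and hence $\tilde P_n\tilde v^2\ge\frac13\tilde P_nv^2$. By (9), the space $\{\tilde v:v\in V\}$ is then $\kappa$-sub-Gaussian under $\tilde P_n$, with $\kappa$ independent of $n$.

Let $\tilde Y_1,\dots,\tilde Y_N$ be the observations that fall in $[-2M,2M]$. Then
$$S_n(J_nv)=\alpha_n^{-1}\Big\{\sum_{j\le N}\tilde v(\tilde Y_j)+(N-nq)\bar v\Big\}.$$
Since $nq\to\infty$, we can couple the binomial variable $N$ with a standard normal $\zeta$ so that
$$E\big(N-nq-\sqrt{nq(1-q)}\,\zeta\big)^2=o(nq).$$
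Fix a finite-dimensional subspace of $V$. Given $(N,\zeta)$, use Proposition 1 on that subspace to couple $\sum_{j\le N}\tilde v(\tilde Y_j)$ with $\sqrt N\,\tilde W(\tilde v)$, where $\tilde W$ is isonormal for $\tilde P_n$. Then $\tilde W$ is independent of $(N,\zeta)$. The formula
$$W(J_nv)=\alpha_n^{-1}\big\{\sqrt{nq}\,\tilde W(\tilde v)+\sqrt{nq(1-q)}\,\zeta\bar v\big\}$$
defines a linear Gaussian process with variance $\|J_nv\|^2$. Extend it to an isonormal process on $L_2^0(P_n)$.

We have $E(\sqrt N-\sqrt{nq})^2\le1$ and $E\log^2(e+N)=o(nq)$. Thus $E(S_n(J_nv)-W(J_nv))^2=o(1)\|v\|_2^2$, uniformly in $v$ and in the chosen subspace. Passing from $v$ to $h$ adds at most $2B\varepsilon$ to the root mean square error. Lemma 4 now bounds the upper limit of the distance by a constant times $\varepsilon$, the constant being independent of $V$. This proves (a).

*Proof that* (b) *implies* (c). We work along a subsequence on which the deficiency tends to zero.

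*Step 1: we may assume $0\in\mathbf K$.* Fix $h_0\in\mathbf K$. Since $h_0$ is bounded, $u_n=1+J_nh_0/\sqrt n$ tends to $1$ uniformly. Replace $p_n$, $J_n$ and $\mathbf K$ by $u_np_n$, $J_n/u_n$ and $\mathbf K-h_0$. The sampling laws are unchanged, and the Gaussian experiment is only translated. The operator $U_n$ becomes $U_n/\sqrt{u_n}$, so (23)–(25) remain valid.

Condition (c) for $\mathbf K-h_0$ implies (c) for $\mathbf K$. Indeed, if $V$ is sub-Gaussian, then so is $V+\mathbb Rh_0^M$, which is the orthogonal sum of $V$ and the line through $h_0^M-\Pi_Vh_0^M$.

*Step 2: $\mathbf K$ is tight.* Let $\tau_M=\sup_{h\in\mathbf K}\|h-h^M\|_2$ decrease to $\tau$. By (24), choose $M_n\to\infty$ so that truncation at $M_n$ changes each $Q_{n,J_nh}$, $h\in\mathbf K$, by at most $1/n$. Choose $k_n\in\mathbf K$ such that, with $k_n'=k_n^{M_n}$, we have $\|k_n-k_n'\|_2\to\tau$. For fixed $M$,
$$\limsup_n\|k_n'-k_n^M\|_2^2\le\tau_M^2-\tau^2.$$
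Using (23) and then letting $M\to\infty$, we get $\|U_nk_n'-k_n'\|_2\to0$. Hence
$$\|J_nk_n'\|^2=\|k_n\|_2^2-\tau^2+o(1).$$

On the other hand, the deficiency of $\{Q_{n,0},Q_{n,J_nk_n'}\}$ relative to $\{G_0,G_{k_n}\}$ tends to zero. By (18), (20) and the Cauchy–Schwarz inequality,
$$\exp\{(\|J_nk_n'\|^2+\|k_n\|_2^2)/2\}\ge\exp(\|k_n\|_2^2)-o(1).$$
The last two displays force $\tau=0$.

*Step 3: the subspace.* Now (25) holds, so Theorem 1(ii) applies to $J_n\mathbf K$. Given $\varepsilon>0$, fix $M$, $n$ and a $2\sqrt n$-sub-Gaussian subspace $V_n\subset L_2^0(P_n)$ such that, on $\mathbf K$,
$$\|h-h^M\|_2\le\varepsilon,\qquad\|U_nh-h\|_2\le\varepsilon,\qquad\operatorname{dist}(J_nh,V_n)\le\varepsilon.$$
Define an operator on $L_2(\mathbb R)$ by
$$Th=1_{[-M,M]}\sqrt{p_n}\ \Pi_{V_n}J_nh.$$
Then $\|Th-h\|_2\le3\varepsilon$ on $\mathbf K$. For all $h\in L_2(\mathbb R)$ and $p\ge2$,
$$\|Th\|_p\le\|p_n\|_\infty^{1/2-1/p}\,\|\Pi_{V_n}J_nh\|_{L_p(P_n)}\le c\sqrt p\,\|h\|_2,$$
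with $c$ independent of $h$ and $p$. The subspace $V$ of Lemma 6, with $\theta=\varepsilon$, is therefore sub-Gaussian. It satisfies $\operatorname{dist}(h,V)\le(3+\|h\|_2)\varepsilon$ on $\mathbf K$. This proves (c).

*Proof that* (d) *implies* (c) *under the additional assumptions.* Make the reduction of Step 1. The set $\mathbf K$ is tight by assumption. Also $|J_nh|/\sqrt n=O(1/\alpha_n)$ uniformly, so $\sup_{h\in\mathbf K}\ell_n(J_nh)\to0$. Step 3 now applies, using the second hypothesis of Theorem 1(ii). □
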